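# A Short Proof of the Regret Bound for Decentralized UCB1 over Strongly Connected Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper revisits the theorem of Zhu and Liu that their Decentralized UCB1 algorithm divides the logarithmic regret bound of UCB1 by the size of the largest neighborhood in a strongly connected network. A short proof is given. Two deterministic lemmas show that, whenever an agent uses its estimates, each of them is within $O(1/n)$ of an ordinary average of $n$ rewards per agent. The single-agent argument then applies. The result is an explicit bound with no free parameter. It implies the original bound once the unspecified mixing constant in that bound is taken large enough. An example shows that the original bound is false without this qualification.**

## I. Introduction

In a multi-armed bandit (MAB) problem, a player repeatedly chooses among arms with unknown reward distributions. The upper confidence bound algorithm UCB1 [1] loses at most $8\Delta^{-1}\log T+O(1)$ in $T$ rounds on an arm whose mean is $\Delta$ below the best. Zhu and Liu [2] designed a network version in which every agent improves on this coefficient without knowing any global parameter. This paper shows that the network version can be analyzed almost as quickly as UCB1 itself.

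### A. Problem Formulation

The agents $[N]=\{1,\dots,N\}$ are the vertices of a strongly connected directed graph $\mathbb G$ with diameter $d$ and a self-arc at every vertex. Agent $i$ hears from its in-neighbors $\mathcal N_i$ and is heard by its out-neighbors $\mathcal N_i^-$. Write
$$l=l_{\max}=\max_i|\mathcal N_i\cup\mathcal N_i^-|\le N.$$

There are $M$ arms. Rewards lie in $[0,1]$ and, as usual, are independent across agents, arms and times. The distribution of arm $k$ may depend on the agent, but its mean $\mu_k$ does not. Arm 1 has the largest mean, and $\Delta_k=\mu_1-\mu_k$.

Each agent pulls every arm once at time $0$, and one arm at each later time. If $n_{i,k}(t)$ counts the pulls of arm $k$ by agent $i$ through time $t$, then the regret of agent $i$ is
$$R_i(T)=\sum_k\Delta_k\,\mathbf E[n_{i,k}(T)-1].$$

### B. Related Work

The closest work is [2]. Its analysis has nine lemmas, followed by a two-part proof that treats the two decision rules separately. The details are deferred to version 3 of arXiv:2111.10933, and comparisons here refer to the lemmas and outline printed in [2]. The journal paper [3] uses a similar scheme for algorithms with different weights.

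Several ingredients below come from earlier work. The propagation of maximal sample counts appears in [4], as does the use of an agent's total number of pulls to compare counts, there within a proof by contradiction. Comparing a consensus estimate with a network-wide average is the approach of [5], and [6, Lemma 2] makes such a comparison pathwise on directed graphs. Both concern other algorithms, which use the network size. The final step of our proof is the UCB1 argument of [1].

### C. Contribution

The proof rests on three observations.

1. Sample counts need to be compared only when an agent applies the UCB rule. At those times a counting argument shows that they differ by at most $d$.
2. At those times, one identity bounds both the consensus error and the error caused by unequal counts. The confidence bound already contains a term that absorbs them.
3. Only the UCB rule can raise the largest count of an arm in the network, so the other decision rule needs no regret analysis.

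The proof occupies Section III and quotes only Hoeffding's inequality and the Perron–Frobenius theorem. The appendix examines the additive constant and is not used in the proof.

## II. Algorithm

### A. Technical Challenges

An agent's estimate is a weighted sum of rewards from the whole network. The weights depend on past decisions, and hence on the rewards themselves, so Hoeffding's inequality does not apply directly. We remove the weights deterministically before taking any probability.

### B. Algorithm Design

The algorithm is that of [2], unchanged. Let $W$ be the column stochastic matrix with $w_{ij}=1/|\mathcal N_j^-|$ for $j\in\mathcal N_i$ and $w_{ij}=0$ otherwise. Let $\bar x_{i,k}(t)$ be agent $i$'s sample mean of arm $k$. Omitting the agent index gives a vector in $\mathbb R^N$.

Starting from $m_{i,k}(0)=1$, $z_k(0)=\bar x_k(0)$, $y(0)=\mathbf 1$ and $l_i(0)=|\mathcal N_i\cup\mathcal N_i^-|$, the agents update
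$$m_{i,k}(t+1)=\max\Big\{n_{i,k}(t+1),\ \max_{j\in\mathcal N_i}m_{j,k}(t)\Big\},\tag{1}$$
$$z_k(t+1)=Wz_k(t)+\bar x_k(t+1)-\bar x_k(t),\qquad y(t+1)=Wy(t),\tag{2}$$
$$l_i(t+1)=\max_{j\in\mathcal N_i}l_j(t).\tag{3}$$
Agent $i$'s estimate and confidence bound for arm $k$ are
$$\tilde z_{i,k}(t)=\frac{z_{i,k}(t)}{y_i(t)},\qquad C_{i,k}(t)=\sqrt{\frac{2\log t}{l_i(t)\,n_{i,k}(t)}}+\frac{\sqrt{2\log t}}{n_{i,k}(t)},\tag{4}$$
with $C_{i,k}(0)=0$. Let $\mathcal A_i(t)=\{k:n_{i,k}(t)<m_{i,k}(t)\}$. The arm for time $t+1$ is selected as follows, with arbitrary tie-breaking.

- **a)** If $\mathcal A_i(t)=\emptyset$, agent $i$ selects an arm maximizing $\tilde z_{i,k}(t)+C_{i,k}(t)$. We then call agent $i$ *free* at time $t$.
- **b)** Otherwise, it selects an arm in $\mathcal A_i(t)$ maximizing $m_{i,k}(t)-n_{i,k}(t)$.

### C. Main Results

Let $\|\cdot\|$ denote the maximum norm and its induced matrix norm. Put $V_0=I$, $V_r=W^r-W^{r-1}$ for $r\ge1$, and $\eta=\inf_{i,t}y_i(t)$. Define
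$$B=\frac1\eta\sum_{r\ge0}(d+r)\|V_r\|,\qquad K=e^{B^2/2}+3.\tag{5}$$
Both constants depend only on $\mathbb G$.

**Theorem 1:** *For every agent $i$ and every $T\ge1$,*
$$R_i(T)\le\sum_{k:\,\Delta_k>0}\left(\frac{8\log T}{l_{\max}\Delta_k}+4\sqrt{2\log T}+K\Delta_k\right).\tag{6}$$

**Remark 1:** We recall the additive constant of [2, Remark 1]. Let $v\mathbf 1'=\lim_tW^t$, and let $\rho_2$ be the second largest eigenvalue modulus of $W$. Call $\zeta>0$ *admissible* if $|[W^t]_{ij}-v_i|\le\zeta\rho_2^t$ for all $i,j,t$. In [2], $\zeta$ is introduced only by asserting that an admissible value exists. Every larger value is then admissible too.

Given $\zeta$, let $\alpha_i$ be the least number such that all $x\ge\alpha_i$ satisfy
$$\frac{-2\sqrt x\log x}{x\log\rho_2+2\log x}+\frac2{\sqrt x}\le\frac{v_i\sqrt l}{\zeta},\tag{7}$$
where the first term is zero if $\rho_2=0$. Set $\kappa_i=\max\{\alpha_i+3N+1,\beta\}$ and
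$$\Gamma_{i,k}(\epsilon,\mathbb G)=\big(\max\{\kappa_i,\,l/\epsilon^2,\,\theta_i\}+2\kappa_i+2\gamma_i+3N-1\big)\Delta_k.\tag{8}$$
Here $\theta_i$ and $\gamma_i$ are nonnegative numbers determined by $v_i$ and $\rho_2$, and $\beta=O(N)$ solves [2, Eq. (8)]. Their exact values will not matter. □

**Corollary 1 (Theorem 1 of [2]):** *There is a number $\zeta_0(\mathbb G)$ such that, with any admissible $\zeta\ge\zeta_0$, for all $i$, $T\ge1$ and $\epsilon>0$,*
$$R_i(T)\le\sum_{k:\,\Delta_k>0}\left(\frac{8(1+\epsilon)^2\log T}{l_{\max}\Delta_k}+\Gamma_{i,k}(\epsilon,\mathbb G)\right).\tag{9}$$

The constants $K$ and $\zeta_0$ can be very large. Some lower bound on $\zeta$ is unavoidable, however: Proposition 1 in the appendix shows that (9) is false if it is asserted for every admissible $\zeta$.

## III. Analysis

### A. Properties of Constants

The matrix $W$ is irreducible and has a positive diagonal. By the Perron–Frobenius theorem [7, Ch. 8], $W^r$ converges geometrically to $v\mathbf 1'$, where $v$ is a positive stochastic vector with $Wv=v$. Hence $\|V_r\|$ decays geometrically, and $y(t)=W^t\mathbf 1\ge W^tv=v$. Thus $0<\eta\le1$ and $d\le B<\infty$.

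### B. Preliminary Results

Hoeffding's inequality [8] states that an average of $s$ independent $[0,1]$-valued variables deviates from its mean by more than $c\ge0$ with probability at most $2e^{-2sc^2}$.

As is standard [9, Sec. 4.6], we draw all rewards in advance and let $Y_{j,k,s}$ be the reward of agent $j$'s $s$th pull of arm $k$. This does not change the law of the process. Define
$$\hat\mu_k(n)=\frac1{Nn}\sum_{j=1}^N\sum_{s=1}^nY_{j,k,s},$$
whether or not these rewards have been collected. For fixed $n$, this is an average of $Nn$ independent variables with mean $\mu_k$.

### C. Simple Update Properties

Let $n_k^*(t)=\max_jn_{j,k}(t)$.

**(P1)** *If $t\ge d$, then $l_i(t)=l$ and $m_{i,k}(t)\ge n_{j,k}(t-d)$ for all $i,j,k$.*

To see this, apply (3) and (1) along a walk of length $d$ from $j$ to $i$, padded with self-arcs if necessary.

**(P2)** *If $n_k^*(t+1)>n_k^*(t)$, then arm $k$ is selected by an agent $j$ that is free at time $t$ and has $n_{j,k}(t)=n_k^*(t)$.*

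Some agent $j$ with $n_{j,k}(t)=n_k^*(t)$ must select $k$. Induction on (1) gives $m_{j,k}(t)\le n_k^*(t)$. So $k\notin\mathcal A_j(t)$, and the selection cannot come from case b).

### D. Key Lemmas

Both lemmas hold for every realization of the rewards.

**Lemma 1 (Exploration Consistency):** *If agent $i$ is free at time $t$, then $|n_{j,k}(t)-n_{i,k}(t)|\le d$ for all $j$ and $k$.*

*Proof:* All counts lie in $[1,t+1]$, so we may assume $t\ge d$. Since $i$ is free, (P1) shows that the $M$ numbers
$$n_{i,k}(t)-n_{j,k}(t-d),\qquad k\in[M],$$
are nonnegative. Their sum is $(t+M)-(t-d+M)=d$. Hence $n_{i,k}(t)$ lies between $n_{j,k}(t-d)$ and $n_{j,k}(t-d)+d$. So does $n_{j,k}(t)$. ■

**Lemma 2 (Estimation Error):** *If agent $i$ is free at time $t$ and $n=n_{i,k}(t)$, then $|\tilde z_{i,k}(t)-\hat\mu_k(n)|\le B/n$.*

*Proof:* Drop the index $k$, and write $\hat\mu=\hat\mu_k(n)$. Let $u_j$ be the average of the first $n$ rewards in agent $j$'s sequence, so that $\mathbf 1'u=N\hat\mu$. Set $\bar x(s)=\hat\mu\mathbf 1$ for $s<0$. We claim that
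$$\|\bar x(t-r)-u\|\le\frac{d+r}{n}\qquad\text{for all }r\ge0.\tag{10}$$
For $r\le t$, Lemma 1 gives $|n_j(t-r)-n|\le d+r$. This suffices, because the averages of the first $s$ and the first $s'$ terms of a sequence in $[0,1]$ differ by at most $|s-s'|/\max\{s,s'\}$. For $r>t$, we have $r\ge n$, and the left side of (10) is at most $1$.

Unrolling (2) gives $z(t)=\sum_{r=0}^tV_r\bar x(t-r)$. Since $\sum_{r\ge0}V_r=v\mathbf 1'$ and $\sum_{r>t}V_r=v\mathbf 1'-W^t$,
$$\sum_{r\ge0}V_r\big(\bar x(t-r)-u\big)=z(t)+\hat\mu\,(v\mathbf 1'-W^t)\mathbf 1-v\mathbf 1'u=z(t)-\hat\mu\,y(t).\tag{11}$$
By (10) and (5), the left side has norm at most $\eta B/n$. Divide the $i$th entry by $y_i(t)\ge\eta$. ■

### E. Proof of Main Theorem

**Proof of Theorem 1:** Fix $k$ with $\Delta_k>0$, and let $c(t,n)=\sqrt{2\log t/(ln)}$. Call a time $t\ge0$ *bad* if $t<\max\{2,e^{B^2/2}\}$, or if
$$|\hat\mu_a(n)-\mu_a|>c(t,n)\quad\text{for some }a\in\{1,k\}\text{ and }1\le n\le t+1.$$
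By Hoeffding's inequality, each of these deviations has probability at most $2t^{-4N/l}\le2t^{-4}$. The expected number of bad times is therefore at most
$$e^{B^2/2}+1+\sum_{t\ge2}4(t+1)t^{-4}\le K.$$

Suppose that $t<T$ is not bad and that agent $j$ is free at time $t$. Then $\sqrt{2\log t}\ge B$ and $t\ge B\ge d$, so $l_j(t)=l$. Lemma 2 and (4) give
$$|\tilde z_{j,a}(t)-\mu_a|\le C_{j,a}(t),\qquad a\in\{1,k\}.\tag{12}$$
If $j$ selects arm $k$, it follows that
$$\mu_1\le\tilde z_{j,1}(t)+C_{j,1}(t)\le\tilde z_{j,k}(t)+C_{j,k}(t)\le\mu_k+2C_{j,k}(t).$$
With $n=n_{j,k}(t)$ and $A=\sqrt{8\log T}/\Delta_k$, this yields
$$n\le A\sqrt{n/l}+A\le\frac n2+\frac{A^2}{2l}+A,$$
and so $n\le A^2/l+2A$.

By (P2), $n_k^*$ can thus increase from time $t<T$ to $t+1$ only if $t$ is bad or $n_k^*(t)\le A^2/l+2A$. It starts at $1$ and increases in unit steps, so
$$\mathbf E[n_{i,k}(T)-1]\le\mathbf E[n_k^*(T)-1]\le A^2/l+2A+K.\tag{13}$$
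Multiplying by $\Delta_k$ and summing over $k$ gives (6). ■

**Proof of Corollary 1:** Since $2A\le\epsilon^2A^2/l+l/\epsilon^2$, the right side of (13) is at most
$$(1+\epsilon)^2A^2/l+l/\epsilon^2+K.$$
By (8), it suffices to show that $\alpha_i\ge K$. Choose $x_0\ge K$ with $x_0\log\rho_2+2\log x_0<0$, and set $\zeta_0=\sqrt{lx_0}$. For $\zeta\ge\zeta_0$ and $x=x_0$, the left side of (7) is at least $2/\sqrt{x_0}$, while the right side is at most $1/\sqrt{x_0}$. So (7) fails at $x_0$, and $\alpha_i\ge x_0\ge K$. ■

## IV. Conclusion

The regret bound for Decentralized UCB1 follows from a counting argument, one identity and the classic UCB1 proof. The argument never uses which arm of $\mathcal A_i(t)$ is selected in case b), so it covers every such rule. The best additive constant is not determined here. In particular, we do not know whether it can be polynomial in $1/\min_jv_j$, $1/(1-\rho_2)$ and the least admissible $\zeta$. Remark 2 below achieves this except for one term that depends only on the diameter.

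## Appendix: The Additive Constant

The constant (8) involves the entry $v_i$ of the agent concerned, but no other entry of $v$. An agent with a tiny entry has very noisy estimates, and case b) makes all other agents repeat its mistakes.

**Proposition 1:** *For every large odd $N$, there are a graph on $N$ vertices, a two-armed instance, an agent $o$ and a time $T$ such that $\zeta=1$ is admissible and $R_o(T)=\Omega(2^{N/4}/N^2)$, whereas the right side of (9) with $\zeta=\epsilon=1$ is $O(N)$.*

*Proof:* Let $N=2L+5$ and $T=\lfloor2^{L/2}\rfloor$.

*The graph.* Take a hub $o$ and two chains $p_1,\dots,p_{L+2}$ and $q_1,\dots,q_{L+2}$. The out-neighbors of $o$ are $o,p_1,q_1$. Those of $p_r$ are $o,p_r,p_{r+1}$, where $p_{L+3}$ means $p_{L+1}$. The second chain is wired in the same way. Then $l=N$, $d\le L+3$, and every nonzero weight is $1/3$.

Row $o$ of $W$ is $\mathbf 1'/3$. Hence $v_o=1/3$, and $W$ contracts the 1-norm of zero-sum vectors by the factor $2/3$. This gives $|[W^t]_{ij}-v_i|\le(2/3)^t$ and $\rho_2\le2/3$. The vector equal to $1$ on $p_{L+1},p_{L+2}$, to $-1$ on $q_{L+1},q_{L+2}$, and to $0$ elsewhere has eigenvalue $2/3$. So $\rho_2=2/3$, and $\zeta=1$ is admissible. With these values $\alpha_o$, $\theta_o$ and $\gamma_o$ are $O(1)$, and the right side of (9) is $O(N)$.

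Write $p=p_L$ and $p_0=o$. For $1\le r\le L$, the only in-neighbors of $p_r$ are $p_r$ and $p_{r-1}$. Thus $v_p=2^{-L}/3$, and $y_p(t)\le2N2^{-L}$ for $t\ge2L$.

*The rewards.* Arm 2 always pays $0$. Arm 1 always pays $1/2$, except at $p$, where it pays a fair coin in $\{0,1\}$. Let $E$ be the event that both of the following hold:

- for every $n\ge L$, the first $n$ coins average at least $1/3$;
- among the first $T+1$ coins, every block of $L^2$ contains three consecutive zeros.

Then
$$1-\mathbf P(E)\le\sum_{n\ge L}e^{-n/18}+(T+1)(7/8)^{\lfloor L^2/3\rfloor}\to0.$$
Assume from now on that $E$ holds and $L$ is large.

*Three zeros mislead $p$.* Let $\xi(t)=z_1(t)-y(t)/2$. Put $\delta(0)=\bar x_{p,1}(0)-1/2$ and $\delta(t)=\bar x_{p,1}(t)-\bar x_{p,1}(t-1)$ for $t\ge1$. Since $\mathbf 1'\xi(t)=\bar x_{p,1}(t)-1/2$, we have $|\xi_o(t)|\le1/6$ at all times. Induction then gives $|\xi_{p_r}(t)|\le2^{-r}/6$ for $r<L$, and so
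$$\xi_p(t)\le2^{-L}+\sum_{r=0}^t3^{-r}\delta(t-r).$$

Suppose that $2L\le t\le T$, that $n=n_{p,1}(t)>L$, and that $p$ drew zeros from arm 1 at times $t-2,t-1,t$. Then $\delta(t)\le-1/(3n)$ and $\delta(t-1),\delta(t-2)\le0$. Also $|\delta(t-r)|\le1/n_{p,1}(t-r)\le(r+1)/n$ for all $r\le t$. As $\sum_{r\ge3}(r+1)3^{-r}=1/4$,
$$\xi_p(t)\le2^{-L}-\frac1{12n}\le-\frac1{13T}.$$
Consequently
$$\tilde z_{p,1}(t)+C_{p,1}(t)\le\frac12-\frac{T}{26N}+2\sqrt{2\log T}<0.$$
Since $\tilde z_{p,2}(t)=0$, agent $p$ selects arm 2 if it is free at time $t$.

*The network follows.* By (P2) and Lemma 1, the gap $n_2^*-n_{j,2}$ can grow only when it is at most $d$. So it never exceeds $d+1$.

Suppose that $n_2^*$ is constant on an interval $[s,s+3L^2]\subseteq[0,T]$. From time $s+d$ on, every $m_{j,2}$ equals $n_2^*$. An agent with the fewest pulls of arm 2 has the most pulls of arm 1, so if it is behind on arm 2, then $\mathcal A_j=\{2\}$. The smallest count of arm 2 therefore rises at each step until it reaches $n_2^*$.

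From time $s+2d+1$ to the end of the interval, all agents thus have equal counts, are free, and pull arm 1. But $p$ draws three consecutive zeros during $(s+L^2,s+2L^2]$ and then selects arm 2, a contradiction.

Hence, on $E$, we have $n_{o,2}(T)-1\ge\lfloor T/(3L^2)\rfloor-d-1$. Since $\Delta_2=1/2$, the claim follows. ■

**Remark 2:** The exponential in $K$ can be confined to the diameter. Choose an integer $h\ge d$ such that
$$d\,y_i(h)+\sum_{r>h}(d+r)\|V_r\|\le(d+1)\,y_i(t)\quad\text{for all }i\text{ and }t\ge h.$$
This is possible because $y(t)\to Nv>0$. Let $H=64lB^2$. Then Theorem 1 also holds with $K$ replaced by
$$K'=e^{(d+1)^2/2}+h+2Nh(H+d)+5.$$

To prove this, call $t$ bad in any of the following cases, where $a\in\{1,k\}$:

- $t<\max\{h,e^{(d+1)^2/2}\}$;
- $|\hat\mu_a(n)-\mu_a|>\frac78c(t,n)$ for some $n\le t+1$;
- some agent made one of its first $\lfloor H+d\rfloor$ pulls of arm $a$ during $(t-h,t]$.

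Since $\sum_{t\ge2}4(t+1)t^{-49/16}<4$, the expected number of bad times is at most $K'$.

At any other time, let $j$ be free and $n=n_{j,a}(t)$. If $n\ge H$, the error in Lemma 2 is at most $B/n\le c(t,n)/8$. If $n<H$, Lemma 1 shows that nobody pulled arm $a$ during $(t-h,t]$. The terms $r\le h$ of (11) then sum to $W^h(\bar x(t)-u)$. By (10) and the choice of $h$, the error is at most $(d+1)/n\le\sqrt{2\log t}/n$. In both cases (12) holds, and the rest of the proof is unchanged. □
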